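# Limits of Doubly-Competitive ℓ₁ Estimation: Log-Concavity Without Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Orlitsky (2019) built a distribution estimator whose excess KL risk over a genie is small for all distributions and polynomially smaller for many structured ones, even when the symbol order that reveals the structure is unknown. They asked for counterparts in $\ell_1$ distance and in property estimation. We determine how much is possible for $k$-symbol distributions that are log-concave under an unknown order.

With $\mathrm{Poi}(n)$ samples and $n^{1/2+\tau}\le k\le n/\log n$, for any fixed $\tau>0$, three quantities have min-max order $\sqrt{k/(n\log^3 n)}$: the excess $\ell_1$ risk, the error in the probability multiset, and the error in the distance to uniformity. Log-concavity therefore improves the unstructured rate $\sqrt{k/(n\log n)}$ by exactly one factor of $\log n$. If also $k\le n/\log^8 n$, then for mixtures of two log-concave distributions even this factor is lost. A single procedure attains both rates without being told which case holds.

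## 1. Introduction

Shape assumptions can make a large-alphabet distribution much easier to learn. However, they refer to an order of the symbols, and words or species come with no such order. This paper asks what log-concavity is worth when the order is unknown. We begin with the estimation tasks and what is known about them.

### 1.1. Distribution and Property Estimation

Let $\Delta_k$ be the set of distributions over $[k]$. We use Poisson sampling throughout, so under $p\in\Delta_k$ the symbol multiplicities $N_x\sim\mathrm{Poi}(np_x)$ are independent. Their multiset is the *profile*, and $D_\Phi$ is the number of distinct positive multiplicities. Write $|p-q|$ for the $\ell_1$ distance and $\langle p\rangle$ for the set of relabelings of $p$. The *risk* of a distribution estimator $\hat p$ is $r_n(p,\hat p):=\mathbb E|p-\hat p|$.

An estimator is *natural* if symbols of equal multiplicity receive equal probability. The excess risks over a natural genie that knows $p$, and over a genie that knows $\langle p\rangle$, are
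$$\tilde r_n(p,\hat p):=r_n(p,\hat p)-\min_{\hat p'\text{ natural}}r_n(p,\hat p'),\qquad 
\dot r_n(p,\hat p):=r_n(p,\hat p)-\min_{\hat p'}\max_{p'\in\langle p\rangle}r_n(p',\hat p').$$
Averaging an estimator over all relabelings and all orders of the sample makes it natural. By convexity, this does not raise its worst risk over $\langle p\rangle$. Hence $\dot r_n\le\tilde r_n$.

We also study two label-free tasks. The first is to estimate the probability multiset under the loss $d(p,q):=\min_{q'\in\langle q\rangle}|p-q'|$. The second is to estimate the distance to uniformity, $f_{\rm u}(p):=\sum_x|p_x-1/k|$. Note that $|f_{\rm u}(p)-f_{\rm u}(q)|\le d(p,q)$.

### 1.2. Previous Works

**MIN-MAX.** Over $\Delta_k$, and for $n^{1/3+\tau}\le k\le n\log n$, both label-free tasks have min-max risk of order
$$\bar\rho_n(k):=\sqrt{\frac{k}{n\log n}}.$$
This is due to Jiao et al. (2018) for $f_{\rm u}$ and to Han et al. (2018) for the multiset. The latter paper is technically the closest to ours.

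**STRUCTURAL.** When the order is known, $O(\varepsilon^{-5/2})$ samples learn a log-concave distribution to $\ell_1$ error $\varepsilon$, for any $k$ (Diakonikolas et al., 2016).

**COMPETITIVE.** Orlitsky and Suresh (2015) studied both genies under KL loss. Han et al. (2025) attained the optimal KL rate against the multiset genie, up to logarithmic factors. Under $\ell_1$ loss, Valiant and Valiant (2016) obtained excess risk $1/\mathrm{polylog}(n)$ for every distribution. For properties such as $f_{\rm u}$, Hao and Orlitsky (2020a) compete with an empirical estimator that has on the order of $n\log n$ samples.

**DOUBLY-COMPETITIVE.** Hao and Orlitsky (2019) achieved excess KL risk $\tilde O(\mathbb E[D_\Phi]/n)$, and later gave a matching worst-case lower bound (2020b). The bound ignores labels. It therefore covers log-concave distributions and their mixtures under any order (Corollaries 9 and 10 of the 2019 paper).

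**Drawbacks** The structural guarantee needs the order, and the $\ell_1$ guarantees above make no use of shape. The doubly-competitive guarantee is for KL loss, and its authors left the $\ell_1$ and property versions open. We know of no earlier work that determines any of our three risks for log-concave distributions under an unknown order.

## 2. New Results

Can unordered structure give a polynomial gain in $\ell_1$, as it does in KL? For log-concavity and $n^{1/2+\tau}\le k\le n/\log n$ we show that it cannot, and we find the exact order of the gain.

### 2.1. Definitions

**Classes** Let $\mathcal L_k$ consist of the $p\in\Delta_k$ whose support is an interval and that satisfy $p_x^2\ge p_{x-1}p_{x+1}$. Let $\mathcal L_k^{(2)}$ consist of the mixtures of two members of $\mathcal L_k$. For a class $\mathcal P$, put $\langle\mathcal P\rangle:=\bigcup_{p\in\mathcal P}\langle p\rangle$.

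**The rate** Define the continuous increasing function
$$\rho_n(S):=\begin{cases}\sqrt{\dfrac{S}{n\log^3 n}}, & S\le n/\log n,\\[3mm] \left(\dfrac{\log\big(eS(\log n)/n\big)}{\log n}\right)^{2}, & S>n/\log n.\end{cases}$$

**General notation** Fix $\tau\in(0,1/12]$. The constants $c,C>0$ may change between occurrences and depend at most on $\tau$. We assume that $n$ exceeds a constant depending only on $\tau$.

### 2.2. Main Results

**Theorem 1.** *The following hold.*

*(a) If $n^{1/3}\le k\le n^2$, then for every estimator $\hat f$, some $p\in\langle\mathcal L_k\rangle$ satisfies*
$$\mathbb E|\hat f-f_{\rm u}(p)|\ge c\,\rho_n(k).$$

*(b) If $n^{1/2+\tau}\le k\le n/\log n$, then for every estimator $\hat p$, some $p\in\langle\mathcal L_k\rangle$ satisfies*
$$\dot r_n(p,\hat p)\ge c\,\rho_n(k).$$

*In both parts, all probabilities of $p$ can be taken in $[1/(3k),\,2/k]$.*

**Theorem 2.** *If in addition $k\le n/\log^8n$, then both parts of Theorem 1 hold with $\mathcal L_k^{(2)}$ in place of $\mathcal L_k$ and $\bar\rho_n(k)$ in place of $\rho_n(k)$.*

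Part (b) of each theorem holds even if $\hat p$ need not sum to one. The next result matches the lower bounds.

**Theorem 3.** *There are estimators $\hat q$ and $\hat p^*$, whose construction uses only $n$ and $k$, such that for every $p\in\Delta_k$,*
$$\mathbb E\,d(p,\hat q)\le C\big(\rho(p)+n^{-1/3+\tau}\big),$$
$$\tilde r_n(p,\hat p^*)\le C\Big(\rho(p)+n^{-1/3+\tau}+\sqrt{\mathbb E[D_\Phi]\log n/n}\Big).$$
*Here $\rho(p):=\rho_n(1/\max_xp_x)$ if $p\in\langle\mathcal L_k\rangle$, and $\rho(p):=\bar\rho_n(k)$ otherwise.*

*Example:* For $k^{-1+\tau}\le\varepsilon\le\log^{-5}k$, the sample sizes needed to learn the multiset to error $\varepsilon$ are as follows.

| Class | Sample size | Source |
|---|---|---|
| Log-concave, known order | $O(\varepsilon^{-5/2})$ | Diakonikolas et al. (2016) |
| Log-concave, unknown order | $\Theta\big(k/(\varepsilon^2\log^3k)\big)$ | this paper |
| Mixture of two, unknown order | $\Theta\big(k/(\varepsilon^2\log k)\big)$ | this paper |
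| Arbitrary | $\Theta\big(k/(\varepsilon^2\log k)\big)$ | Han et al. (2018) |

**Outline** Sections 3 and 4 derive consequences of the theorems. Sections 5 and 6 construct the hard distributions and the estimators. The supplemental material, which follows the references, proves the three theorems.

## 3. Global Competitiveness

We first rule out an $\ell_1$ version of the $D_\Phi/n$ bound, even with a smaller exponent. Take $k=\lfloor n/\log n\rfloor$ in Theorem 1. Then $np_x=O(\log n)$ for all $x$, so $\mathbb E[D_\Phi]\le\mathbb E\max_xN_x=O(\log n)$.

**Corollary 1.** *Let $k=\lfloor n/\log n\rfloor$. For every estimator $\hat p$, some $p\in\langle\mathcal L_k\rangle$ has*
$$\mathbb E[D_\Phi]=O(\log n)\qquad\text{and}\qquad\dot r_n(p,\hat p)\ge c/\log^2n.$$
*Hence no estimator has excess $\ell_1$ risk $\tilde O\big((\mathbb E[D_\Phi]/n)^\beta\big)$ over this class, for any fixed $\beta>0$.*

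On the same distributions, the estimator of Hao and Orlitsky (2019) has excess KL risk $\tilde O(1/n)$.

**Data amplification** With $n'$ samples, the empirical estimate of $f_{\rm u}$ has expected error at most $\sqrt{k/n'}$. Theorem 1(a) therefore limits the amplification that a doubly-competitive property estimator can offer.

**Corollary 2.** *Let $n^{1/3}\le k\le n/\log n$. For every estimator of $f_{\rm u}$, there is $p\in\langle\mathcal L_k\rangle$ on which its expected error exceeds that of the empirical estimator with $Cn\log^3n$ samples by at least $c\rho_n(k)$.*

## 4. Local Competitiveness

### 4.1. Log-Concave Distributions

Apply Theorem 3 with $\tau/3$ in place of $\tau$, and use $1/\max_xp_x\le k$ and $\mathbb E[D_\Phi]\le\sqrt{2n}$. In the ranges below, all other terms are $o(\rho_n(k))$. Together with Theorem 1, this gives two tight results.

**Corollary 3.** *For $n^{1/3+\tau}\le k\le n^2$, the min-max risks over $\langle\mathcal L_k\rangle$ for the multiset and for $f_{\rm u}$ are both $\Theta(\rho_n(k))$.*

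For a small fixed error $\varepsilon$ and $k\to\infty$, the sample complexity is thus $k^{1-\Theta(\sqrt\varepsilon)}$. At errors below $1/\log^2k$, the saving over arbitrary distributions is only polylogarithmic.

**Corollary 4.** *For $n^{1/2+\tau}\le k\le n/\log n$,*
$$\inf_{\hat p}\sup_{p\in\langle\mathcal L_k\rangle}\dot r_n(p,\hat p)\;\asymp\;\inf_{\hat p}\sup_{p\in\langle\mathcal L_k\rangle}\tilde r_n(p,\hat p)\;\asymp\;\sqrt{\frac{k}{n\log^3n}}.$$

### 4.2. Mixtures

The same argument with Theorem 2 shows that two components are as hard as no structure at all.

**Corollary 5.** *In the respective ranges of Corollaries 3 and 4, suppose also that $k\le n/\log^8n$. Then each of the min-max quantities there is $\Theta(\bar\rho_n(k))$ when taken over $\langle\mathcal L_k^{(2)}\rangle$, and also when taken over $\Delta_k$.*

## 5. The Hard Distributions

**Intuition** Moment-matching lower bounds (Cai & Low, 2011; Wu & Yang, 2016) usually draw the parameters independently from one of two priors. A list drawn this way need not be log-concave under any order. We therefore use two deterministic lists and randomize only the labels.

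Matching $L$ moments on an interval of length $W$ hides features of width $W/L$ in the interior and of width $W/L^2$ at an endpoint. The values of a concave sequence can pile up only at its maximum, which leads to the second scale. A second mixture component lets them pile up in the interior.

**Details** We treat together the *edge case*, for Theorem 1, and the *mixture case*, for Theorem 2.

**Lemma 1.** *For each $L\ge2$, there is a symmetric signed measure $\nu$ on $\mathcal Z:=\{0,\pm\frac13,\pm\frac12,\pm1,\pm2,\dots,\pm L\}$ with $\nu(\{0\})=1$ that annihilates all polynomials of degree at most $2L$ and satisfies*
$$|\nu(\{z\})|\le C(1+|z|)^{-4}e^{-z^2/(2L)}.$$

*Proof.* For integers $|z|\le L$, let $c_z:=\binom{2L}{L+z}/\binom{2L}{L}\le e^{-z^2/(2L)}$, and put
$$\nu(\{z\}):=\frac{(-1)^zc_z}{(4z^2-1)(9z^2-1)}.$$
Choose symmetric masses at $\pm\frac13$ and $\pm\frac12$ that make the zeroth and second moments vanish. They solve a fixed nonsingular system with a bounded right-hand side, so they are bounded.

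Write a polynomial of degree at most $2L$ as $(4z^2-1)(9z^2-1)Q(z)$ plus a remainder of degree at most three. The remainder integrates to zero. The first term gives $\sum_z(-1)^zc_zQ(z)$, a multiple of a $2L$-th difference of $Q$, which is also zero. ∎

For small constants $a\le1/6$ and $\kappa$, let
$$Z_0\sim\kappa\nu^++\omega\delta_0+\omega'\delta_a,\qquad Z_1\sim\kappa\nu^-+\omega\delta_0+\omega'\delta_a.$$

- In the edge case, put $U_j:=VZ_j^2$ and $R:=L^2$, where $V$ is an independent uniform variable on $[0,1]$. This is Khinchine's representation of a law whose distribution function is concave on $[0,\infty)$.
- In the mixture case, put $U_j:=Z_j$ and $R:=L$.

Let $F_j$ be the distribution function of $U_j$. The weights $\omega,\omega'$ are fixed by requiring total mass one and $F_0(0)+F_1(0)=1$. Both equal $\frac12+O(\kappa)$.

**Lemma 2.** *The constants $a,\kappa$ can be chosen so that:*

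1. *$|U_j|\le R$, $\Pr(U_j=0)\ge0.4$, and $U_0,U_1$ have the same first $L$ moments. Call their common mean $\bar u$.*
2. *$\mathbb E\,e^{LU_j^2/(2R^2)}\le1+C/L$, and $\mathbb E(|U_j|-M)_+\le C/\sqrt M$ for $M\ge1$.*
3. *For an absolute constant $c_*>0$ and all $t\in[0,c_*]$, we have $F_0(t)\ge\frac12+c_*$ and $F_1(t)\le\frac12-c_*$.*
4. *$\big|\mathbb E|U_0-\bar u|-\mathbb E|U_1-\bar u|\big|\ge c$.*

*Proof.* Item 1 follows from Lemma 1. So does item 2, using $U_j^2/R^2\le Z_j^2/L^2$, the inequality $e^v-1\le ve^v$, and $(|U_j|-M)_+\le Z_j^2\mathbb 1_{Z_j^2>M}$.

For item 3, $F_0(0)-F_1(0)$ equals $\kappa$ in the edge case and $\kappa/2$ in the mixture case. In both cases $F_1(t)-F_1(0)\le t/a^2$ for $0\le t<a$.

For item 4 in the edge case, $\bar u=a^2/4+O(\kappa)$. Since the means agree, the difference is
$$2\kappa\int\mathbb E(\bar u-Vz^2)_+\,d\nu(z)\ \ge\ 2\kappa\big(\bar u-5\bar u^2\|\nu\|\big).$$
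Take $a$ small and then $\kappa$ small.

In the mixture case, $\bar u=a/2+O(\kappa)\in(0,\frac13)$. By symmetry, the difference is $\kappa\big(\bar u+\int|z|\,d\nu\big)$. For small $\kappa$, at least one choice $a\in\{\frac16,\frac1{12}\}$ makes its absolute value at least $\kappa/50$. ∎

**Scales** Let $c_0$ be a small absolute constant, and put
$$\lambda:=\frac nk,\quad\bar\lambda:=\min\{\lambda,\log n\},\quad L:=\Big\lceil\frac{6\log n}{\log(e(\log n)/\bar\lambda)}\Big\rceil,\quad W:=c_0\sqrt{\lambda\bar\lambda},\quad s:=\frac WR.$$
Then $L\ge\bar\lambda$. Moreover, $ks/n\asymp\rho_n(k)$ in the edge case and $ks/n\asymp\bar\rho_n(k)$ in the mixture case.

The vectors $\theta^j=np^j$, $j\in\{0,1\}$, have up to three parts, expressed through a number $b$ fixed below. Only the first part depends on $j$.

**Core** All symbols not used by the other two parts form the core. There are $m=(1-o(1))k$ of them, with values $b-su^j_x$.

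In the edge case, $u^j_x$ is the average of the quantile function of $U_j$ over $[\frac{x-1}m,\frac xm]$. That function is convex, so $(u^j_x)$ is a nondecreasing convex sequence starting at $0$.

In the mixture case, take $\lfloor m\Pr(U_j=z)\rfloor$ copies of each $z\ne0$, and fill the list with zeros. The two sums are multiples of $a$ and differ by $O(L^2)$. Equalize them by changing $O(L^2)$ zeros to $a$.

In both cases the two lists have equal sums, and their empirical distribution functions are within $CL^2/m$ of $F_j$. So for any $\varphi$ with total variation $\mathrm{TV}(\varphi)$ on $[-R,R]$,
$$\Big|\frac1m\sum_{x\in\text{core}}\varphi(u_x^j)-\mathbb E\varphi(U_j)\Big|\le\frac{CL^2}{m}\,\mathrm{TV}(\varphi).\tag{1}$$

**Links** These occur only in the mixture case. Let $k':=\lceil k/\log^{2.1}n\rceil$. For consecutive points $z<z'$ of $\mathcal Z\cup\{a\}$, add the values $b-su$ with
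$$u=z+(z'-z)\sin^2\frac{\pi i}{2k'},\qquad0\le i\le k'.$$
There are $O(Lk')$ links, each with $|u|\le L$, and $L^2k'=o(k)$.

**Buffer** This occurs only in part (b), where it lets the genie normalize its estimate cheaply. For a large constant $A$, let $B:=\lceil Aks/\sqrt\lambda\rceil=o(k)$. Add the values $\theta^*(1-\frac i{2B})$ for $0\le i<B$, where $\theta^*:=b$ in the edge case and $\theta^*:=b+W$ in the mixture case.

The condition $\sum_x\theta_x^j=n$ is the same linear equation in $b$ for both $j$. Its solution lies in $[0.8\lambda,1.2\lambda]$, and all values lie in $[0.4\lambda,2\lambda]$.

**Shape** List the buffer in increasing order, followed by the other values in decreasing order. In the edge case this sequence is positive and concave, so $p^j\in\mathcal L_k$.

In the mixture case, its second differences are at most $5s/k'^2$. This is $o(\lambda/k^2)$ because $\lambda\ge\log^8n$. The geometric sequence $\xi_x:=\lambda e^{x/k}/10$ stays below $0.3\lambda$ and has second differences at least $\lambda/(10k^2)$. Hence $\theta^j-\xi$ is positive and concave, and $p^j\in\mathcal L_k^{(2)}$.

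## 6. The Estimator

**Intuition** As in Valiant and Valiant (2016), we first fit a multiset to the profile and then use the rule that is best for that multiset. Shape enters in one place: among the multisets that fit, we prefer a log-concave one.

The analysis approximates test functions by local polynomials, following Han et al. (2018) and Han and Shiragur (2021). Polynomial approximation is classically sharper near an endpoint, so we end the last approximation interval at the largest probability. Log-concavity makes the errors cancel away from that endpoint. It also controls the error caused by not knowing where the endpoint is.

**Details** Let $\Phi_{>y}$ be the number of symbols with $N_x>y$. For a large absolute constant $C_1$, say that $q\in\Delta_k$ *fits* if
$$\mathrm{fit}(q):=\sum_{y\ge0}\big|\Phi_{>y}-\mathbb E_q\Phi_{>y}\big|\le C_1n^{2/3}.$$
Let $\hat q$ be a fitting member of $\mathcal L_k$ if one exists. Otherwise take any fitting distribution, or the uniform distribution if none fits.

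A *rule* is a map $g:\{0,1,\dots\}\to[0,\infty)$. Put $K:=(\log n)^{1/5}$ and $T_y:=\{v\ge0:|\sqrt v-\sqrt y|\le K\}$. Let $\mathcal G$ be the set of rules with $g(y)\in T_y$ for all $y$. Define
$$r_g(t):=\mathbb E_{Y\sim\mathrm{Poi}(t)}|g(Y)-t|,\qquad\bar\Lambda_q(g):=\sum_xr_g(nq_x).$$
Choose $\hat g\in\mathcal G$ to minimize
$$\bar\Lambda_{\hat q}(g)+\Big|\sum_xg(N_x)-n\Big|.$$
Set $\hat p^*_x\propto\hat g(N_x)$, or take $\hat p^*$ uniform if these values all vanish.

## 7. Future Directions

We have not determined the excess risk outside $n^{1/2+\tau}\le k\le n/\log n$, or the rates for mixtures when $k>n/\log^8n$. Log-convex distributions are the natural next class, since their values can pile up only at the minimum. Our guarantees are statistical, and whether they can be achieved in near-linear time remains open.

---

# Supplemental Material

Write $\mathrm{poi}_t$ for the probability mass function of $Y\sim\mathrm{Poi}(t)$. The Chernoff bound gives
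$$\Pr\big(|\sqrt Y-\sqrt t|\ge v\big)\le2e^{-v^2}.\tag{2}$$
Note also that rescaling a nonnegative vector with sum $S$ to have sum $n$ moves it by $|S-n|$ in $\ell_1$.

## A. Data-Dependent Rules

Fix $p$ and put $\theta:=np$. Define
$$\Lambda(g):=\sum_x|g(N_x)-\theta_x|,\qquad\Xi:=\sum_x\mathrm{dist}(\theta_x,T_{N_x}).$$
For a rule $g$, let $g^\circ(y)$ be the point of $T_y$ nearest to $g(y)$.

**Lemma 3.**

*(a) Every rule satisfies $\Lambda(g^\circ)+\sum_x|g^\circ(N_x)-g(N_x)|\le\Lambda(g)+2\Xi$.*

*(b) $\mathbb E\,\Xi\le Ce^{-K^2/2}\min\{n,\sum_x\sqrt{\theta_x}\}$.*

*(c) $\mathbb E\sup_{g\in\mathcal G}|\Lambda(g)-\bar\Lambda_p(g)|\le CK^2\sqrt{n\,\mathbb E[D_\Phi]}$.*

*Proof.* (a) If $\theta_x\in T_{N_x}$, then $g^\circ(N_x)$ lies between $\theta_x$ and $g(N_x)$, and the terms for $x$ agree. Otherwise, replace $\theta_x$ by its nearest point in $T_{N_x}$ and use the triangle inequality twice.

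(b) The term for $x$ is at most $|N_x-\theta_x|\mathbb 1_{\theta_x\notin T_{N_x}}$. If $\theta_x\ge1$, then Cauchy–Schwarz and (2) bound its mean by $\sqrt{2\theta_x}\,e^{-K^2/2}$. If $\theta_x<1$, its mean is at most
$$\mathbb E[N_x;N_x>K^2]=\theta_x\Pr(N_x>K^2-1)\le C\theta_xe^{-K^2}.$$

(c) For the rule $g(y)=y$, the deviation has variance at most $n$. For any other $g\in\mathcal G$, it changes by
$$\sum_y\int_y^{g(y)}\sum_x\mathrm{sign}(v-\theta_x)\big(\mathbb 1_{N_x=y}-\mathrm{poi}_{\theta_x}(y)\big)\,dv.$$
Take the absolute value of the inner sum and integrate over all of $T_y$, whose length is at most $CK^2\sqrt{y+1}$. This removes the dependence on $g$.

Let $\varphi_y:=\sum_x\mathrm{poi}_{\theta_x}(y)$. The inner sum has mean absolute value at most $\sqrt n$ for $y=0$, and at most $\min\{\sqrt{\varphi_y},2\varphi_y\}$ for $y\ge1$. By Cauchy–Schwarz,
$$\sum_{y\ge1}\sqrt y\min\{\sqrt{\varphi_y},\varphi_y\}\le\Big(n\sum_{y\ge1}\min\{1,\varphi_y\}\Big)^{1/2}\le\sqrt{2n\,\mathbb E[D_\Phi]}.$$
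The last step holds because multiplicity $y$ occurs with probability at least $1-e^{-\varphi_y}$. Finally, $\mathbb E[D_\Phi]\ge1-e^{-n}$ absorbs the $\sqrt n$ terms. ∎

## B. Proofs of Theorems 1 and 2

We use the notation of Section 5.

### B.1. The Profiles Are Close

We need a result of Han and Niles-Weed (2024, Sections 1.2 and 4). Let $P_1,\dots,P_m$ have average $\bar P$. Let $\mathbb P$ be the law of independent draws from them, listed in uniformly random order. Then
$$1+\chi^2(\mathbb P\,\|\,\bar P^{\otimes m})\le\prod_{i\ge2}(1-\sigma_i)^{-1},$$
where $1=\sigma_1\ge\sigma_2\ge\dots\ge0$ are the eigenvalues of the matrix with entries $\frac1m\sum_yP_i(y)P_{i'}(y)/\bar P(y)$. Its trace is $1+\eta$, where $\eta:=\frac1m\sum_i\chi^2(P_i\|\bar P)$. So if $\eta<1$,
$$\chi^2(\mathbb P\,\|\,\bar P^{\otimes m})\le\eta/(1-\eta).\tag{3}$$

**Lemma 4.** *The laws of the profile under $p^0$ and $p^1$ are within total variation $1/2$.*

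*Proof.* The links and buffer are common to both distributions, so it suffices to compare the core multiplicities in random order. Let $\bar P_j$ be the average of the $m$ core laws. By Lemma 2 and (1), $\bar P_j\ge\mathrm{poi}_b/3$. We use the identity
$$\sum_y\frac{\mathrm{poi}_t(y)\,\mathrm{poi}_{t'}(y)}{\mathrm{poi}_b(y)}=e^{(t-b)(t'-b)/b}.\tag{4}$$

Since $W^2/b\le2c_0^2\bar\lambda\le2c_0^2\min\{L,\log n\}$, item 2 of Lemma 2, Jensen's inequality and (1) give
$$\eta_j:=\frac1m\sum_{x\in\text{core}}\chi^2(\mathrm{poi}_{\theta^j_x}\|\mathrm{poi}_b)=\frac1m\sum_{x\in\text{core}}\big(e^{(su_x^j)^2/b}-1\big)\le\frac{Cc_0^2}{L}+o(1).\tag{5}$$
A variance is at most the mean square about any other center, so the quantity $\eta$ in (3) is at most $3\eta_j$. For small $c_0$, the randomly ordered core is therefore within total variation $1/5$ of $\bar P_j^{\otimes m}$.

Next let $d_i$ be the difference between the two core averages of $(u/R)^i$. Then $|d_i|\le2$ always, and $|d_i|\le CL^2/m$ for $i\le L$. Expanding (4) gives
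$$\chi^2(\bar P_0\|\bar P_1)\le3\sum_{i\ge1}\frac{(W^2/b)^i}{i!}d_i^2\le\frac{CL^4n^{2c_0^2}}{m^2}+12\sum_{i>L}\Big(\frac{eW^2}{bL}\Big)^i.$$
With $v:=(\log n)/\bar\lambda\ge1$, we have $eW^2/(bL)\le c_0^2\log(ev)/v\le(ev)^{-1/2}$. By the choice of $L$, the last sum is $O(n^{-3})$. Since $n^{1/3}/2\le m\le n^2$, we obtain $m\chi^2(\bar P_0\|\bar P_1)=o(1)$. The two product laws are thus within total variation $o(1)$. ∎

### B.2. Part (a)

There is no buffer here. Let $u^*$ be the average of $u_x^j$ over the core and links. It does not depend on $j$, and it equals $\bar u+o(1)$. Hence
$$nf_{\rm u}(p^j)=s\sum_x|u_x^j-u^*|=ks\big(\mathbb E|U_j-\bar u|+o(1)\big).$$
By item 4 of Lemma 2, the two property values differ by at least $cks/n$.

After a uniformly random relabeling, the conditional law of the sample given its profile does not depend on $j$. Lemma 4 and Le Cam's two-point bound complete the proof. ∎

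### B.3. Part (b)

Here $L\asymp\log n$, $b\ge0.8\log n$, and $ks\ge c\sqrt{nk}/\log^{3/2}n$. The $o(\cdot)$ terms below may depend on $A$, while the constants $C$ do not. Let $\mu_j=O(1)$ be a median of $U_j$, and put
$$I_j:=\mathbb E|U_j-\mu_j|=\int\min\{F_j,1-F_j\},\qquad\Sigma:=\sum_{x\in\text{buffer}}\sqrt{2\theta_x/\pi}\le CAks.$$

**Reduction to rules** Symmetrize $\hat p$ as in Section 1.1. It then has the form $\hat g(N_x)/n$, for a rule $\hat g$ determined by the profile. Since $k\ge n^{1/2+\tau}$ and $\mathbb E[D_\Phi]\le\sqrt{2n}$, the errors in Lemma 3 are $o(ks)$. Thus
$$n\max_{p\in\langle p^j\rangle}r_n(p,\hat p)\ \ge\ \mathbb E_j\sum_xr_{\hat g^\circ}(\theta_x^j)-o(ks).\tag{6}$$
We bound the core and buffer terms separately, and discard the link terms.

**The estimator on the core** Let $Y\sim\mathrm{Poi}(b)$ be independent of the sample, and put
$$\alpha_j(t):=\Pr\nolimits_j\big((b-\hat g^\circ(Y))/s\le t\big).$$
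By Lemma 4, $|\alpha_0-\alpha_1|\le1/2$.

Use $|v-u|\ge\int_{-M}^M|\mathbb 1_{v\le t}-\mathbb 1_{u\le t}|\,dt$ for a large constant $M$. Then replace each core law by $\mathrm{poi}_b$, which costs $o(1)$ in average total variation by (5). With (1), the core terms of (6) total at least
$$sm\int_{-M}^M\big[\alpha_j(1-F_j)+(1-\alpha_j)F_j\big]\,dt-o(ks).$$
The integrand is always at least $\min\{F_j,1-F_j\}$. On $[0,c_*]$, the surpluses for $j=0$ and $j=1$ sum to at least $2c_*(1-\alpha_0+\alpha_1)\ge c_*$. The part of $I_j$ outside $[-M,M]$ is at most $C/\sqrt M$. For large $M$, the core terms, summed over both $j$, are therefore at least
$$sm\big(I_0+I_1+c_*^2/2\big)-o(ks).\tag{7}$$

**The estimator on the buffer** The buffer values have spacing $\epsilon:=\theta^*/(2B)=o(1)$. Consider an integer $y\in[\theta^*/2+K\sqrt b,\ \theta^*-K\sqrt b]$. By Stirling's formula, $\sqrt y\,\mathrm{poi}_{y+z\sqrt y}(y)$ tends to the standard normal density, uniformly over these $y$ and over bounded $z$. Hence
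$$\min_v\sum_{x\in\text{buffer}}\mathrm{poi}_{\theta_x}(y)\,|v-\theta_x|\ge(1-o(1))\,\frac{\sqrt{2y/\pi}}{\epsilon}.$$
Summing over $y$, and using $K\sqrt b=o(b)$, shows that every rule $g$ satisfies
$$\sum_{x\in\text{buffer}}r_g(\theta_x)\ge\Sigma-o(ks).\tag{8}$$

**The genie** First consider an ideal estimate of $\theta^j$ that knows which symbols form the buffer. It assigns $(1+h)N_x$ to those symbols and $b-s\mu_j$ to all others. Choose $h$ so that its expected sum is $n$. Then $|h|\le Cks/(Bb)\le C/(A\sqrt b)$.

Outside the buffer, its loss is $smI_j+o(ks)$. A standard normal $Z$ satisfies $\mathbb E|Z+v|\le\sqrt{2/\pi}+v^2$. So by the central limit theorem, its expected loss on the buffer is at most $\Sigma+Cks/A+o(ks)$. Its sum deviates from $n$ by at most $2\sqrt n=o(ks)$ in expectation.

The actual genie guesses that $x$ is in the buffer exactly when $N_x<b-K\sqrt b$. A wrong guess changes its estimate by at most $\varphi(N_x):=2|N_x-b|+C\sqrt b$. We check that the total expected change is $o(ks)$.

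- For the core, Cauchy–Schwarz, (5) and (2) bound it by
$$m\sqrt{1+\eta_j}\;\mathbb E\big[\varphi(Y)^2;\,Y<b-K\sqrt b\big]^{1/2}\le Cm\sqrt b\,e^{-K^2/16}=o(ks).$$
- The links contribute $O(Lk'W)=O(L^2k's)=o(ks)$.
- For a buffer symbol with $\theta_x\le b-2K\sqrt b$, a wrong guess implies $N_x-\theta_x\ge K\sqrt b$ and $\varphi(N_x)\le C(N_x-\theta_x)$. Its expected change is at most $C\sqrt b/K$, for a total of $o(B\sqrt b)=o(ks)$.
- The remaining buffer values lie within $w:=\theta^*-b+2K\sqrt b$ of $\theta^*$. There are $O(Bw/b)$ of them, and each contributes $O(w)$. The total is $o(B\sqrt b)$ because $w^2/b=o(\sqrt b)$. Indeed, $w^2/b=4\log^{0.4}n$ in the edge case, while in the mixture case $w^2/b=O(\log n)$ and $b\ge0.8\log^8n$.

Rescaling the genie's estimate to sum $n$ therefore also costs $o(ks)$. The result is a label-invariant distribution estimator that uses only $\langle p^j\rangle$. Its risk, multiplied by $n$, is at most
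$$smI_j+\Sigma+Cks/A+o(ks).\tag{9}$$

By (6)–(9), the worst excess risks over $\langle p^0\rangle$ and $\langle p^1\rangle$ sum to at least
$$\frac{ks}{n}\Big(\frac{c_*^2}2-\frac CA-o(1)\Big).$$
Taking $A$ large completes the proof. We never used that $\hat p$ sums to one. ∎

## C. Proof of Theorem 3

For $q\in\Delta_k$ and $t\ge0$, let $F_q(t):=\#\{x:nq_x>t\}$. Then $n\,d(p,q)=\|F_p-F_q\|_1$. For an integrable function $D$ on $[0,\infty)$, define
$$\|D\|_*:=\sum_{y\ge0}\Big|\int D(t)\,\mathrm{poi}_t(y)\,dt\Big|\le\|D\|_1.$$
Since $\int F_q(t)\,\mathrm{poi}_t(y)\,dt=\mathbb E_q\Phi_{>y}$, any two fitting distributions satisfy $\|F_p-F_q\|_*\le2C_1n^{2/3}$.

### C.1. The True Distribution Fits

**Lemma 5.** *With probability at least $1-n^{-1/3}$, $p$ fits.*

*Proof.* Adding one observation changes $\mathrm{fit}(p)$ by at most one. The Poisson Poincaré inequality then bounds its variance by $n$. By Chebyshev's inequality, it suffices to show that its mean is $O(n^{2/3})$.

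Let $N_x'$ be an independent copy of $N_x$. The symbols with $np_x>n^{2/3}$ contribute at most $\sum\mathbb E|N_x-N_x'|\le\sum\sqrt{2np_x}\le\sqrt2\,n^{2/3}$.

For the other symbols, let $v_y$ be the variance of their contribution to $\Phi_{>y}$. Then
$$\sum_y\sqrt{y+1}\,v_y\le\sum_x\mathbb E\big[(N_x-N_x')_+\sqrt{N_x}\big]\le n.$$
Cauchy–Schwarz gives $\sum_{y\le3n^{2/3}}\sqrt{v_y}\le Cn^{2/3}$. Larger values of $y$ contribute at most $2\sum_x\mathbb E(N_x-3n^{2/3})_+\le n^{1/3}$, where the sum runs over these same symbols. ∎

### C.2. Local Polynomials

From now on, $b,L,W,s$ are redefined, in roles parallel to those of Section 5. Let $c_1=c_1(\tau)$ be small and let $H:=20\log n$. For $b\in[n^{-c_1/21},n]$, put
$$\bar b:=\min\{b,H\},\qquad L:=\Big\lfloor\frac{c_1\log n}{\log(eH/\bar b)}\Big\rfloor\ge20,\qquad W:=\sqrt{b\bar b},\qquad s:=\frac W{L^2}.$$
Then $s/b\asymp\rho_n(n/b)$ and $\bar b/L^2\le C/\log n$.

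Let $M:=\lceil\sqrt{b/H}\rceil$. Put $I_j:=[H(j-1)^2,Hj^2)$ for $1\le j<M$ and $I_M:=[H(M-1)^2,\infty)$. Define
$$J_j=[\alpha_j,\beta_j]:=\big[H(j-2)_+^2,\ \min\{b,H(j+1)^2\}\big],\qquad\pi_j(t):=\Pr\big(2\,\mathrm{Poi}(t/2)\in I_j\big).$$
We use the following facts.

- We have $|J_j|\asymp j\bar b$ and $M\bar b\asymp W$, and each point lies in at most four of the $J_j$.
- The $\pi_j$ sum to one. By (2), $\sum_{j:\,t\notin J_j}\pi_j(t)\le2n^{-10}$ for $t\in[0,b]$.
- Each $\pi_j$ is a difference of two monotone functions with values in $[0,1]$. By Cauchy–Schwarz, $|\pi_j'(t)|\le t^{-1/2}$.

On $J_j$, the local resolution $\zeta_j(t):=\sqrt{(t-\alpha_j)(\beta_j-t)}/L$ satisfies
$$\zeta_j(t)^2\le\frac{Ct\bar b}{L^2}\le\frac{Ct}{\log n},\qquad\zeta_j(t)^2\le Cs\min\{W,b-t\}.\tag{10}$$

The next lemma is a version of the local moment estimate of Han et al. (2018).

**Lemma 6.** *Let $P_j$ be polynomials of degree at most $L$ with $|P_j|\le1$ on $J_j$. Every integrable $D$ supported on $[0,b]$ satisfies*
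$$\Big|\sum_j\int_{J_j}D\,\pi_jP_j\Big|\le n^{\tau/2}\|D\|_*+n^{-4}\|D\|_1.$$

*Proof.* Split $Y\sim\mathrm{Poi}(t)$ at random into independent parts $Y',Y''\sim\mathrm{Poi}(t/2)$. Fix $j$, and define polynomials $Q_i$ by
$$\sum_iQ_i(y)\frac{z^i}{i!}=e^{-\alpha_jz}(1+2z)^y.$$
Then $\mathbb E\,Q_i(Y'')=(t-\alpha_j)^i$.

The generating function has modulus at most $\exp(|z||2y-\alpha_j|+2y|z|^2)$. At $y=Y''$, its mean square is $\exp(2(t-\alpha_j)\Re z+2t|z|^2)$. Call $y$ *admissible* if $|\sqrt{2y}-\sqrt{\alpha_j}|\le4\sqrt H$. For $1\le i\le L$, Cauchy's formula on the circle $|z|=i/(jH)$ gives
$$|Q_i(y)|\le(CjH)^i\ \text{ for admissible }y,\qquad\|Q_i(Y'')\|_2\le(CjH)^i\ \text{ for }t\in J_j,$$
with an absolute constant $C$.

Expand $P_j$ in powers of $(t-\alpha_j)/|J_j|$. Since $|P_j|\le1$ on $J_j$, the absolute values of its coefficients sum to at most $C^L$. Substituting the $Q_i$ gives an unbiased estimate $\hat P_j(Y'')$. For small $c_1$, both its admissible values and its $L^2$ norm for $t\in J_j$ are at most $(CH/\bar b)^L\le n^{\tau/2}$.

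Now select the $j$ with $2Y'\in I_j$. Output $\hat P_j(Y'')$ if $Y''$ is admissible, and zero otherwise. Let $a_y$ be the mean output given $Y=y$, so that $|a_y|\le n^{\tau/2}$. For $t\in J_j$, (2) shows that $Y''$ is inadmissible with probability at most $2n^{-10}$. By Cauchy–Schwarz, for all $t\in[0,b]$,
$$\Big|\sum_ya_y\,\mathrm{poi}_t(y)-\sum_j\pi_j(t)P_j(t)\mathbb 1_{t\in J_j}\Big|\le n^{-4}.$$
Integrating against $D$ proves the lemma. ∎

We also need the following case of the theorem of Gopengauz (1967). If $f''$ is 1-Lipschitz on $J_j$ and $L\ge20$, then some polynomial $T$ of degree at most $L$ satisfies
$$|(f-T)^{(i)}(t)|\le C\zeta_j(t)^{3-i}\qquad\text{for }t\in J_j\text{ and }i=0,1,2.$$

**Lemma 7.** *For every integrable $D$ supported on $[0,b]$, there is a Lipschitz function $\phi$ on $[0,b]$ such that:*

*(a) $\|D\|_1\le2\big|\int D\phi'\big|+n^\tau\|D\|_*$.*

*(b) $|\phi(t)|\le C\min\{\sqrt{t/\log n},\ \sqrt{s(b-t)}\}$.*

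*(c) $\big|\int_a^{a'}\phi(t)\,dt/t\big|\le Cs(b-a)/b$ whenever $0<a\le a'\le b$.*

*Proof.* Let $f$ be a third antiderivative of $\mathrm{sign}\,D$. On $J_j$, take the polynomial $T_j$ above, and put $f_j:=f-T_j$ and $P_j:=T_j'''$. The oscillation of $T_j''$ on $J_j$ is $O(|J_j|)$, so Markov's inequality for polynomials gives $|P_j|\le CL^2$ there. Since $f_j''$ vanishes at both ends of $J_j$, the function
$$\phi:=\sum_j\pi_jf_j''\,\mathbb 1_{J_j}$$
is Lipschitz. Part (b) follows from (10).

For (a), we have almost everywhere on $[0,b]$
$$\mathrm{sign}\,D=\phi'+\sum_j\pi_jP_j\mathbb 1_{J_j}-\sum_j\pi_j'f_j''\mathbb 1_{J_j}+O(n^{-10}).$$
The second sum is $O(1/\sqrt{\log n})$ by (10). Multiply by $D$, integrate, and apply Lemma 6 to the first sum. The terms proportional to $\|D\|_1$ are absorbed by the left-hand side.

For (c), suppose first that $a\ge b/2$. At most $3+(b-a)/W$ of the $J_j$ meet $[a,b]$. On $[a,b]$, the function $\pi_j(t)/t$ has supremum and total variation $O(1/b)$, while $|f_j'|\le Cs\min\{W,b-a\}$. One integration by parts bounds each interval's contribution by $Cs\min\{W,b-a\}/b$. Summing gives (c).

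Now suppose that $a<b/2$. Put $t_0:=\bar b/L^2$, so that $\zeta_j^2\le Ct_0t$. The integral of $|f_j''|/t$ over $J_j\cap[0,t_0]$ is $O(t_0)$. On any subinterval of $J_j\cap[t_0,b]$,
$$\int\frac{f_j''}{t}\,dt=\Big[\frac{f_j'}t+\frac{f_j}{t^2}\Big]+2\int\frac{f_j}{t^3}\,dt=O(t_0).$$
Inserting $\pi_j$, whose total variation is at most two, changes this bound by a constant factor. The sum over $j$ is $O(Mt_0)=O(s)$. ∎

### C.3. Distributions That Fit Are Close

**Lemma 8.** *Let $p,q\in\Delta_k$ and $D:=F_p-F_q$. Let $b\ge n^{-c_1/21}$ be the largest entry of $np$ and $nq$.*

*(a) $\|D\|_1\le C(\log n)^{-1/2}\sum_x(\sqrt{np_x}+\sqrt{nq_x})+n^\tau\|D\|_*$.*

*(b) If $p,q\in\langle\mathcal L_k\rangle$ and $\|D\|_*\le2C_1n^{2/3}$, then $\|D\|_1\le C(ns/b+n^{2/3+\tau})$.*

*Proof.* Since $\phi(0)=0$, we have $\int F_p\,\phi'=\sum_x\phi(np_x)$. Part (a) thus follows from Lemma 7.

For (b), we may assume that $np$ has largest entry $b$ and that $nq$ has largest entry $b'=be^{-\gamma}$, with $\gamma\ge0$.

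*Step 1: representation.* Order $p$ log-concavely and interpolate $\log(np_x)$ linearly on its support. For $v\ge0$, let $G(v)$ be the length of the interval on which the interpolant is at least $\log b-v$. This function is nonnegative, nondecreasing, concave, bounded and piecewise linear. Hence
$$G(v)=w_0+\sum_iw_i\min\{v,v_i\},\qquad w_0,w_i\ge0,$$
and $G(rv)\le rG(v)$ for $r\ge1$.

Put $\bar F_p(t):=G(\log(b/t))$ for $t\le b$, and zero for $t>b$. Counting the integers in an interval gives $|\bar F_p-F_p|\le1$ almost everywhere on $[0,b]$. Therefore
$$\int\bar F_p=b\Big(w_0+\sum_iw_i(1-e^{-v_i})\Big)\in[n-b,\ n+b].\tag{11}$$
The inequality $G(2v)\le2G(v)$ gives $\int Ge^{-v/2}\le4\int Ge^{-v}$ and $\int Ge^{-2v}\ge\frac14\int Ge^{-v}$. It follows that
$$\sum_x\sqrt{np_x}\le\frac{5n}{\sqrt b},\qquad\int tF_p(t)\,dt\ge\max\Big\{\frac{b^2}2,\ \frac{b(n-b)}4-\frac{b^2}2\Big\}\ge\frac{bn}{10}.\tag{12}$$
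Define $\bar F_q$ and its parameters $w_0',w_i',v_i'$ in the same way, using $b'$.

*Step 2: the maxima are comparable.* Lemma 6 with $P_j(t)=t/b$ gives $\int tD(t)\,dt=o(bn)$. Also $\int tF_q(t)\,dt\le b'n/2$. With (12), this yields $b'\ge b/6$, so $\gamma\le2$.

If $b>n^{2/3}$, then part (a) and (12), applied to both distributions, finish the proof. So assume $b\le n^{2/3}$. Then $\bar D:=\bar F_p-\bar F_q$ satisfies $\|\bar D-D\|_1\le2n^{2/3}$, and it suffices to bound $\|\bar D\|_1$.

*Step 3: cancellation.* Apply Lemma 7 to $\bar D$. Since $\phi(0)=\phi(b)=0$, Lemma 7(c) and (11) give
$$\Big|\int\bar F_p\,\phi'\Big|=\Big|\sum_iw_i\int_{be^{-v_i}}^{b}\frac{\phi(t)}t\,dt\Big|\le\frac{Cns}b.$$
For the second distribution,
$$\int\bar F_q\,\phi'=w_0'\phi(b')+\sum_iw_i'\int_{b'e^{-v_i'}}^{b'}\frac{\phi(t)}t\,dt.$$
If $v_i'>\gamma$, then $1-e^{-\gamma-v_i'}\le2(1-e^{-v_i'})$. So these terms also total $O(ns/b)$.

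The other terms integrate $\phi$ against a measure on $[be^{-2\gamma},b]$ of mass
$$\mu:=w_0'+\sum_{i:\,v_i'\le\gamma}w_i'v_i'.$$
By Lemma 7(b), they total at most $C\mu\sqrt{sb\gamma}$. Since $\bar F_q\ge\mu$ on $(0,be^{-2\gamma}]$, we also have $\mu\le Cn/b$.

*Step 4: the gap between the maxima.* The function $\tilde G(v):=\bar F_q(be^{-v})$ vanishes for $v<\gamma$ and is at least $\mu$ for $v\ge2\gamma$. Moreover, $G(3v)\le3G(v)$ gives
$$\int_0^{3\gamma}G\le9\int_0^\gamma G=9\int_0^\gamma|G-\tilde G|.$$
Consequently,
$$\mu\gamma\le\int_{2\gamma}^{3\gamma}\tilde G\le9\int_0^{3\gamma}|G-\tilde G|\le\frac{9e^6}{b}\|\bar D\|_1.$$
Now write $\mu\sqrt{sb\gamma}=\sqrt{\mu s}\,\sqrt{\mu\gamma b}$. Lemma 7(a) yields
$$\|\bar D\|_1\le\frac{Cns}b+C\sqrt{\frac{ns}b\,\|\bar D\|_1}+Cn^{2/3+\tau}.$$
Solving this inequality proves (b). ∎

### C.4. From the Multiset to the Distribution

**Lemma 9.** *With $p,q,D,b$ as in Lemma 8(a), every $g\in\mathcal G$ satisfies*
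$$|\bar\Lambda_p(g)-\bar\Lambda_q(g)|\le C\|D\|_1+n^\tau\|D\|_*.$$

*Proof.* The difference equals $\int Dr_g'$. Almost everywhere,
$$r_g'(t)=\mathbb E\,\mathrm{sign}(t-g(Y))+\psi(t),\qquad\psi(t):=\sum_y|g(y)-t|\,\partial_t\mathrm{poi}_t(y),$$
where $Y\sim\mathrm{Poi}(t)$. The first term contributes at most $\|D\|_1$.

We claim that $|\psi(t)|\le CK^2$ and $|\psi'(t)|\le CK^2/\sqrt t$. For $t\ge1$, apply Cauchy–Schwarz with $\|g(Y)-t\|_2\le CK^2\sqrt t$ and $\sum_y(\partial_t^i\mathrm{poi}_t(y))^2/\mathrm{poi}_t(y)=i!/t^i$ for $i=1,2$. For $t<1$, use $\partial_t\mathrm{poi}_t(y)=\mathrm{poi}_t(y-1)-\mathrm{poi}_t(y)$ and $g(y)\le2y+2K^2$.

On $J_j$, substitute $t=\alpha_j+|J_j|\sin^2(\vartheta/2)$, so that $|dt/d\vartheta|=L\zeta_j(t)$. By (10) and $K^2\le\sqrt{\log n}$, the function $\psi$ becomes an even, periodic, $O(L)$-Lipschitz function of $\vartheta$. Jackson's theorem gives a polynomial in $t$ of degree at most $L$ that is within $O(1)$ of $\psi$ on $J_j$. The approximation errors contribute $O(\|D\|_1)$. The polynomials are bounded by $CK^2$, so Lemma 6 bounds the rest. ∎

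*Proof of Theorem 3.* If $n\max_xp_x<n^{-c_1/21}$, then $\rho(p)\ge c$, and both claims hold because losses are at most two. Otherwise, Lemmas 8 and 9 apply to $D:=F_p-F_{\hat q}$.

Suppose that $p$ fits. Then $\hat q$ fits, and it is log-concave whenever $p\in\langle\mathcal L_k\rangle$. For such $p$, use Lemma 8(b) and $s/b\asymp\rho_n(n/b)\le\rho(p)$. For all other $p$, use Lemma 8(a) and $\sum_x\sqrt{nq_x}\le\sqrt{nk}$ for $q\in\{p,\hat q\}$. By Lemma 5, the event that $p$ does not fit adds at most $2n^{-1/3}$. This proves the bound on $\mathbb E\,d(p,\hat q)$. Lemma 5 also gives $\mathbb E\|D\|_*\le Cn^{2/3}$.

For the second bound, let $g_*$ minimize $\Lambda(g)$ subject to $\sum_xg(N_x)=n$. The natural genie has risk $\mathbb E\Lambda(g_*)/n$. Put $\Gamma:=\sup_{g\in\mathcal G}|\Lambda(g)-\bar\Lambda_{\hat q}(g)|$. The definition of $\hat g$ and Lemma 3(a) give
$$\begin{aligned}n|p-\hat p^*|&\le\Lambda(\hat g)+\Big|\sum_x\hat g(N_x)-n\Big|\\&\le\Lambda(g_*^\circ)+\Big|\sum_xg_*^\circ(N_x)-n\Big|+2\Gamma\\&\le\Lambda(g_*)+2\Xi+2\Gamma.\end{aligned}$$
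By Lemmas 3(c) and 9,
$$\mathbb E\,\Gamma\le C\Big(\sqrt{n\,\mathbb E[D_\Phi]\log n}+n\,\mathbb E\,d(p,\hat q)+n^{2/3+\tau}\Big).$$
Finally, $e^{-K^2/2}=o(\log^{-2}n)$. So Lemma 3(b), combined with (12) in the log-concave case, gives $\mathbb E\,\Xi\le Cn\rho(p)$. Dividing by $n$ completes the proof. ∎
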